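# How Many Sensor Readings Does It Take to Adjust for a Distributional Confounder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal analyses of wearable data adjust for a patient's baseline distribution, such as the distribution of their glucose levels. That distribution is never observed. A device supplies $m$ readings from it, and these need not remove the confounding. We ask how accurately $n$ patients with $m$ readings each determine the average treatment effect. For $\gamma$-smooth densities of $d$-dimensional readings, we (i) find the minimax rate for every $n$, $m$, $d$ and $\gamma>0$, including logarithmic factors, (ii) attain it by stratification with signed membership weights, and (iii) show that adjusting for the readings themselves leaves a bias that is polynomially larger in $m$ than necessary. The rate has a phase transition at $\gamma=d-1$. Above it, additional patients substitute for additional readings. Below it, accuracy has a long plateau on which additional readings do not improve the rate.

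## 1 INTRODUCTION

A continuous glucose monitor describes a patient through a stream of measurements. Katta, Parikh, Rudin and Volfovsky (2024) represent such a stream as a distribution. Their method, ADD MALTS, matches patients whose distributions are close in Wasserstein distance. They prove consistency when nearby covariate distributions have similar expected outcomes.

Their theory takes the covariate distribution as observed. In their "Dist Cov" experiment, however, the method receives only draws from it, as it must in any application. Suppose that treatment and outcome both depend on the underlying distribution. Two patients with identical readings may then still differ in ways that matter, so even exact matching is biased.

How much of this bias is unavoidable, and how many readings make it negligible? The answer is not given by how well one can estimate each patient's distribution. An average treatment effect (ATE) is a population quantity, and sampling noise can be removed from a population even when it cannot be removed from any of its members.

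**Contributions** We determine the minimax rate for the ATE jointly in the numbers of patients and readings (Theorem 1). This includes the multivariate readings that Katta et al. list as a future direction. We deduce the worst-case size of the identified set (Corollary 1) and show that matching on the readings is polynomially suboptimal (Proposition 1). For scalar readings and Lipschitz outcome and propensity functions, its bias can be of order $1/m$, whereas $1/m^2$ is attainable. We also obtain the minimax rate for learning the population of distributions itself (Theorem 2).

## 2 BACKGROUND

Throughout, $c$, $C$ and the constants in $\lesssim,\asymp$ may depend on the model parameters $d,\gamma,M,\alpha,\beta$ and the wavelet basis, but not on $n\ge3$ or $m\ge1$.

**Wasserstein Space** Readings lie in $[0,1]^d$. Fix $\gamma>0$ and a boundary-adapted orthonormal wavelet basis of regularity greater than $\max(\gamma,1)$ (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). Write it as $\{1\}\cup\{\psi_{lj}:l\ge0,\ j\le k_l\}$, placing the nonconstant part of the coarsest space in level $0$. Then $k_l\asymp2^{ld}$ and
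$$\Big\|\sum\nolimits_jx_j\psi_{lj}\Big\|_\infty\lesssim2^{ld/2}\max_j|x_j|.\tag{1}$$

Put $\theta_{lj}(F)=\int\psi_{lj}\,dF$. Let $\mathcal X$ be the set of distributions $F$ with a density between $1/2$ and $2$ and with
$$|\theta_{lj}(F)|\le w_l:=M2^{-l(\gamma+d/2)}\quad\text{for all }l,j.$$
For noninteger $\gamma$, this is a Hölder ball up to equivalence of norms.

For densities between $1/2$ and $2$ on the cube, $W_2(F,F')$ is comparable to $\sup\{\int\varphi\,d(F-F'):\|\nabla\varphi\|_2\le1\}$ (Loeper, 2006; Peyre, 2018). The wavelet characterization of $H^1$ therefore gives, on $\mathcal X$,
$$W_2^2(F,F')\asymp\|\theta(F)-\theta(F')\|_*^2,\qquad\text{where }\|x\|_*^2=\sum\nolimits_{l,j}4^{-l}x_{lj}^2.\tag{2}$$

**Causal Model** Each patient has a latent covariate $F\sim\Pi$ in $\mathcal X$, a treatment $T\in\{0,1\}$, and potential outcomes $Y_0,Y_1$. The outcomes are distributions on $[0,1]$, represented by their quantile functions $Y_t(q)$. Given all of these, the readings $Z=(Z_1,\dots,Z_m)$ are i.i.d. from $F$. We observe $n$ independent copies of $(Z,T,Y_T)$.

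As in Katta et al., the ATE is $\tau(q)=\mathbb E[Y_1(q)-Y_0(q)]$. Write $e(F)=\mathbb P(T=1\mid F)$ and $\mu_t(q\mid F)=\mathbb E[Y_t(q)\mid F]$.

**Assumption 1.** We have $(Y_0,Y_1)\perp T\mid F$ and $1/4\le e\le3/4$. For fixed $\alpha\in(0,1]$ and $\beta\in[0,1]$, and all $F,F'$ in a set of full $\Pi$-measure,
$$\sup_{t,q}|\mu_t(q\mid F)-\mu_t(q\mid F')|\le W_2(F,F')^\alpha,\qquad|e(F)-e(F')|\le W_2(F,F')^\beta.$$

*Remark 1.* The condition on $\mu_t$ is the smoothness assumption of Katta et al. with a power modulus. Taking $\beta=0$ leaves the propensity score free of any smoothness requirement, as in their paper.

We study the minimax risk
$$\mathcal R_{n,m}=\inf_{\hat\tau}\ \sup\ \mathbb E\int_0^1|\hat\tau(q)-\tau(q)|\,dq,$$
where the supremum is over all models satisfying Assumption 1. The law $\Pi$ is unrestricted.

### 2.1 Related Literature

The closest results concern populations of coins. Suppose that $n$ coins with unknown biases are each tossed $m$ times. The distribution of the biases can be learned in Wasserstein distance at rate $1/m$ when $m\lesssim\log n$ (Li et al., 2015; Tian et al., 2017). The rate is $(m\log n)^{-1/2}$ over a wide range of larger $m$ (Vinayak et al., 2019). Li et al. also treat mixtures of discrete distributions that lie in a finite-dimensional subspace.

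We take from this work the idea of combining Jackson approximation with unbiased estimation of polynomials. Here each coin is replaced by a nonparametric density, and a limited degree and variance must be shared among many scales.

Distribution regression accounts for sampling within units, but aims to predict a new unit's response (Póczos et al., 2013; Szabó et al., 2016). Niles-Weed and Berthet (2022) give Wasserstein rates for estimating one smooth density. Catalano and Lavenant (2024) study distances between laws of random measures, and Peng et al. (2026) estimate barycenters from sparsely sampled distributions.

In causal inference, Weinstein and Blei (2024) establish identification in hierarchical models with infinitely many subunits. Arkhangelsky and Imbens (2024) adjust for group-level sufficient statistics. Saha et al. (2026) use mixture learning for a categorical latent confounder. Chernozhukov et al. (2013) bound effects in short panels. We know of no earlier minimax rate for a nonparametric distributional confounder observed through finitely many readings.

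Our lower bounds combine three known devices:

- moment matching (Lepski et al., 1999; Wu and Yang, 2020);
- correlated perturbations of the outcome and propensity functions (Robins et al., 2009);
- random nested linear codes (Calderbank and Shor, 1996), which yield the bounded indistinguishability studied by Bogdanov et al. (2016).

## 3 METHODS

**Soft Strata** We first describe a randomized stratification that could be carried out if $F$ were known. For each $N\ge1$, Section A.1 constructs polynomials $p^N_1,\dots,p^N_{2N}$ of degree at most $2N$ and nodes $x^N_i\in[-1,1]$ such that, on $[-1,1]$,
$$p_i^N\ge0,\qquad\sum\nolimits_ip_i^N=1,\qquad\sum\nolimits_ip_i^N(x)(x-x_i^N)^2\le8/N^2.\tag{3}$$

Choose a depth $J$ and integers $N_0,\dots,N_J\ge1$ with $2\sum_lk_lN_l\le m$. A stratum is an array $g=(g_{lj})_{l\le J,\,j\le k_l}$ with $1\le g_{lj}\le2N_l$. Let $\mathcal G$ be the set of strata. A patient with covariate $F$ is assigned to stratum $g$ with probability
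$$K_g(F)=\prod_{l\le J}\prod_{j\le k_l}p^{N_l}_{g_{lj}}\!\left(\frac{\theta_{lj}(F)}{2w_l}\right).$$

**Signed Membership Weights** We cannot carry out this assignment, but we can estimate its probabilities without bias. Write $K_g(F)=P_g(\int\Psi\,dF)$, where $\Psi=(\psi_{lj})_{l\le J,\,j\le k_l}$ and $P_g$ is a polynomial of degree at most $m$.

There is a unique symmetric function $\hat P_g(y_1,\dots,y_m)$ that is affine in each argument and satisfies $\hat P_g(y,\dots,y)=P_g(y)$. Define
$$\omega_g(Z)=\hat P_g(\Psi(Z_1),\dots,\Psi(Z_m)).$$
Then $\mathbb E[\omega_g(Z)\mid F]=K_g(F)$. Each patient thus has a membership weight, possibly negative, in every stratum.

**ATE Estimation** Let $\hat a_g$, $\hat b_{gt}$ and $\hat c_{gt}(q)$ be the sample means of
$$\omega_g(Z),\qquad\omega_g(Z)\mathbf 1\{T=t\},\qquad\omega_g(Z)\mathbf 1\{T=t\}Y_T(q).$$
Let $\tilde a$ be a probability vector nearest to $\hat a$ in $\ell_1$. Let $\hat\mu_{gt}(q)$ be $\hat c_{gt}(q)/\hat b_{gt}$ clipped to $[0,1]$, or $0$ if $\hat b_{gt}\le0$. The estimator is
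$$\hat\tau(q)=\sum\nolimits_g\tilde a_g\,\{\hat\mu_{g1}(q)-\hat\mu_{g0}(q)\}.$$

### 3.1 Theoretical Results

Set
$$s=\log n,\qquad m_*=s^{1+2\gamma/d},\qquad\Lambda=\log(e+m_*/m),$$
and define
$$\rho_{n,m}=\begin{cases}
s^{-(\gamma+1)}+\dfrac{\log(e+m/s)}{\sqrt{ms}}+\dfrac1m,&d=1,\\[3mm]
s^{-(\gamma+1)/d}+\dfrac{(m/s)^{(d-1)/(2\gamma)}}{\sqrt{ms}}+\dfrac1m,&d\ge2,\ \gamma>d-1,\\[3mm]
\dfrac{\Lambda^{5/2}}{s}+\dfrac{\log^{3/2}(em)}{m},&\gamma=d-1,\\[3mm]
\left(\dfrac\Lambda s+\dfrac1m\right)^{(\gamma+1)/d},&\gamma<d-1.
\end{cases}$$

Two lemmas drive the main theorem. The first says that strata of radius $\rho_{n,m}$ can be estimated from the data.

**Lemma 1.** *One can choose $J$ and $(N_l)$, or else a single stratum, and centers $F_g\in\mathcal X$, such that for every $F\in\mathcal X$,*
$$\sum\nolimits_gK_g(F)W_2^2(F,F_g)\lesssim\rho_{n,m}^2,\qquad|\mathcal G|\max_g\big(\mathbb E[\omega_g^2\mid F]\big)^{1/2}\le n^{1/4}.$$

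The second constructs two well-separated populations whose readings look alike. Put $\delta=1/40$, and let $c_0$ be a sufficiently small constant.

**Lemma 2.** *Let $\mathcal L$ be a set of $L\ge1$ levels, and let $D\ge\max_{l\in\mathcal L}2^{ld}$. Let $0<v_l\le c_02^{-\gamma l}$ for $l\in\mathcal L$, and put $v^2=\sum_lv_l^2$. There are finitely supported laws $\Pi_0,\Pi_1$ on $\mathcal X$ whose supports are at $W_2$-distance at least*
$$c\,\frac{\sqrt L}{D}\min_{l\in\mathcal L}2^{l(d-1)}v_l.\tag{4}$$
*The laws $Q_\sigma=\int F^{\otimes m}\,d\Pi_\sigma$ of their readings satisfy*
$$\|Q_0-Q_1\|_1^2\le4\sum_{\delta^2LD\le r\le m}(emv^2/r)^r.\tag{5}$$

**Theorem 1.** *For all $n\ge3$ and $m\ge1$,*
$$\mathcal R_{n,m}\asymp\rho_{n,m}^{\alpha+\beta}.$$
*The estimator $\hat\tau$ attains this rate without knowledge of $\alpha$ or $\beta$.*

The proof shows that the rate is $s^{-(\gamma+1)(\alpha+\beta)/d}$ when $F$ is observed exactly. Readings are therefore as good as the distribution itself precisely when
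$$m\gtrsim(\log n)^{1+2\gamma/d}\quad(d\ge2),\qquad m\gtrsim(\log n)^{1+2\gamma}(\log\log n)^2\quad(d=1).$$

Below these thresholds, the two sides of $\gamma=d-1$ behave differently. When $\gamma>d-1$ and $s\le m\le m_*$, the risk decreases polynomially in both $m$ and $s$. When $\gamma<d-1$, we have $\rho_{n,m}\asymp(s^{-1}\log s)^{(\gamma+1)/d}$ throughout $s/\log s\le m\le m_*^{1-\eta}$, for any fixed $\eta>0$. Over that whole range, more readings improve only the constant.

Letting $n\to\infty$ isolates the confounding that no number of patients can remove.

**Corollary 1.** *Given the law of $(Z,T,Y_T)$, consider the set of ATEs compatible with it under Assumption 1. The worst-case $L^1$-diameter of this set is of order*
$$m^{-(\alpha+\beta)\min\{1,(\gamma+1)/d\}},$$
*multiplied by $\log^{3(\alpha+\beta)/2}(em)$ when $\gamma=d-1$.*

We compare this with treating the readings as the confounder, which targets
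$$\tau_Z(q)=\mathbb E\big\{\mathbb E[Y_T(q)\mid Z,T=1]-\mathbb E[Y_T(q)\mid Z,T=0]\big\}.$$
For $d=1$, the $W_2$-distance between empirical distributions is a multiple of the Euclidean distance between sorted readings. By Stone (1977), averaging $K$-nearest-neighbor estimates based on this distance converges to $\tau_Z$ when $m$ is fixed, $K\to\infty$ and $K/n\to0$.

**Proposition 1.** *For every $m$, some model satisfying Assumption 1 has*
$$\inf_q|\tau_Z(q)-\tau(q)|\gtrsim m^{-(\alpha+\beta)\min\{1/2,\ (\gamma+1)/(2\gamma+d)\}}.$$

This exponent is strictly smaller than the one in Corollary 1 for every $d$ and $\gamma>0$.

Finally, let $\mathcal W$ be the 1-Wasserstein distance between laws on $(\mathcal X,W_2)$.

**Theorem 2.** *The minimax risk for estimating $\Pi$ from the readings satisfies*
$$\inf_{\hat\Pi}\sup_\Pi\mathbb E\,\mathcal W(\hat\Pi,\Pi)\asymp\rho_{n,m}.$$

## 4 CONCLUSION

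Finitely many readings leave a distributional confounder partly unobserved. We have determined the resulting loss for the ATE at every pair of sample sizes. Matching on empirical distributions loses more than necessary, and signed stratification closes the gap.

**Limitations and Future Directions** The rates are logarithmic in $n$, even when $F$ is observed. This is the price of assuming only Hölder continuity on an infinite-dimensional space, and our estimator is a theoretical benchmark with unoptimized constants. Its tuning uses $\gamma$ and $M$. We also assume conditionally independent readings, whereas closely spaced sensor readings are dependent. Adaptation and serial dependence remain open.

# Supplementary Materials

Throughout, put
$$\kappa=\gamma+1-d,\qquad u=\min(s,m),$$
and let $l_*\ge0$ be the integer with $4^{\gamma l_*}\le m/u<4^{\gamma(l_*+1)}$.

## A Upper Bound Proofs

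### A.1 The Polynomials and the Variance of the Weights

We use Jackson's kernel. Let $S(t)=\{\sin(Nt/2)/\sin(t/2)\}^2$, and let $t_i=\pi i/N$ for $1\le i\le2N$. Both $S$ and $S^2$ are trigonometric polynomials of degree less than $2N$. Hence $\sum_iS(t-t_i)=2N^2$, and $H=\sum_iS^2(t-t_i)$ is constant in $t$, with $H\ge S^2(0)=N^4$. Define
$$p_i^N(\cos t)=\frac{S^2(t-t_i)+S^2(t+t_i)}{2H},\qquad x_i^N=\cos t_i.$$
Since $|\cos t-\cos t_i|\le2|\sin((t\pm t_i)/2)|$ for either sign,
$$S^2(t\pm t_i)(\cos t-\cos t_i)^2\le4S(t\pm t_i).$$
Summing over $i$ proves (3).

Bernstein's growth inequality bounds a polynomial of degree at most $2N$, bounded by $1$ on $[-1,1]$, by $|\xi+\sqrt{\xi^2-1}|^{2N}$ at $\xi\in\mathbb C$. Here the branch has modulus at least $1$. That modulus equals $1$ on $[-1,1]$, is Lipschitz near $[-1/2,1/2]$, and is at most $2|\xi|+1$. Therefore
$$|p_i^N(x+z)|\le(1+C|z|)^{2N}\qquad(x\in[-\tfrac12,\tfrac12],\ z\in\mathbb C).\tag{6}$$

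Now fix $F\in\mathcal X$ and put $\theta=\int\Psi\,dF$. Write $(m)_r=m!/(m-r)!$. By uniqueness of $\hat P_g$ and Taylor's formula,
$$\omega_g=\sum_{r=0}^m\frac1{r!\,(m)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\nabla^rP_g(\theta)\big[\Psi(Z_{i_1})-\theta,\dots,\Psi(Z_{i_r})-\theta\big].$$
Terms involving different sets of readings are orthogonal. Also, $\operatorname{Cov}_F\Psi\preceq2I$ and $(m)_r\ge(m/e)^r$. Thus
$$\mathbb E[\omega_g^2\mid F]\le\sum_r\frac{(2e/m)^r}{r!}\|\nabla^rP_g(\theta)\|_{\rm HS}^2=\mathbb E\big|P_g(\theta+\sqrt{2e/m}\,\zeta)\big|^2,$$
where $\zeta$ has independent standard complex Gaussian coordinates. The equality follows from the orthogonality of monomials in $\zeta$.

The last expectation factors over coordinates. By (6), a factor at level $l$ is at most $\mathbb E(1+y|\zeta_1|)^{4N}$, where $N=N_l$ and $y^2=C/(mw_l^2)$.

- If $Ny^2\le1$, use $4Ny|\zeta_1|\le|\zeta_1|^2/2+8N^2y^2$ to bound it by $2e^{8N^2y^2}$.
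- If $Ny^2>1$, Minkowski's inequality bounds it by $(1+y\sqrt{2N})^{4N}$.

In both cases it is at most $2\exp\{CN\log(1+Ny^2)\}$. Multiplying these bounds gives
$$\log\mathbb E[\omega_g^2\mid F]\lesssim\sum_{l\le J}\Big\{k_l+k_lN_l\log\Big(1+\frac{4^{\gamma l}k_lN_l}{m}\Big)\Big\}.\tag{7}$$

### A.2 Proof of Lemma 1

Let $A$ be a large constant. If $A\rho_{n,m}>1$, a single stratum with $K=\omega=1$ suffices. Otherwise choose $J\ge0$ so that $\varepsilon=2^{-J(\gamma+1)}$ lies in $[A\rho_{n,m},\,2^{\gamma+1}A\rho_{n,m})$. The implied constants below do not depend on $A$.

We will choose $\pi_l\in(0,1]$ with $\sum_{l\le J}\pi_l^2\lesssim1$. Given these, put
$$N_l=\left\lceil\frac{2^{(J-l)(\gamma+1)}}{\max(\pi_l,2^{l-J})}\right\rceil,\qquad D_l=\frac{2^{-\kappa l}}{\varepsilon\pi_l}.$$
Then $k_lN_l\lesssim D_l$.

**Radius of the strata.** Let $y_g$ have coordinates $2w_lx^{N_l}_{g_{lj}}$ for $l\le J$, and zero coordinates for $l>J$. Let $F_g$ minimize $\|\theta(F)-y_g\|_*$ over the compact set $\mathcal X$. Then $\|\theta(F)-\theta(F_g)\|_*\le2\|\theta(F)-y_g\|_*$. By (2) and (3),
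$$\sum_gK_g(F)W_2^2(F,F_g)\lesssim\sum_{l\le J}\frac{4^{-l(\gamma+1)}}{N_l^2}+\sum_{l>J}4^{-l(\gamma+1)}\lesssim\varepsilon^2.$$

**Degree and variance.** Since $\log(2N_l)\lesssim1+J-l$, we have $\log|\mathcal G|\lesssim2^{Jd}$. By (7), it remains to make the three ratios
$$\frac{2^{Jd}}s,\qquad\frac1m\sum_{l\le J}D_l,\qquad\frac1s\sum_{l\le J}E_l,\qquad\text{where }E_l=D_l\log\Big(1+\frac{4^{\gamma l}D_l}m\Big),$$
smaller than a fixed constant. The second controls the degree, and the other two control the variance and the number of strata.

In every case $\rho_{n,m}\ge s^{-(\gamma+1)/d}$, so the first ratio is at most $A^{-d/(\gamma+1)}$. We show that the other two also tend to zero as $A\to\infty$, uniformly in $n$ and $m$.

*Case $\kappa<0$.* Take $\pi_l=2^{\kappa(J-l)/2}$. Then
$$D_l=2^{Jd}2^{\kappa(J-l)/2},\qquad2^{Jd}\le A^{-d/(\gamma+1)}\min(m,s/\Lambda).$$
Moreover, $4^{\gamma l}D_l\le m_*$, so $E_l\le\Lambda D_l$. Summing the geometric series gives both bounds.

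*Case $\kappa>0$, $d\ge2$.* Here $\rho_{n,m}\gtrsim2^{-\kappa l_*}/u$. Take $\pi_l=2^{-\eta|l-l_*|}$ with $\eta=\min(\kappa,1)/2$. We use $4^{\gamma l}/m\le4^{\gamma(l-l_*)}/u$.

For $l=l_*-i$ with $i\ge0$, the inequality $\log(1+x)\le x$ gives
$$D_l\lesssim\frac uA2^{(\kappa+\eta)i},\qquad E_l\lesssim\frac u{A^2}4^{-(d-1-\eta)i}.\tag{8}$$
For $l=l_*+i$ with $i\ge1$,
$$D_l\lesssim\frac uA2^{-\kappa i/2},\qquad E_l\lesssim iD_l.\tag{9}$$
Since $\kappa+\eta\le2\gamma$ and $\eta<d-1$, we obtain $\sum D_l\lesssim u4^{\gamma l_*}/A\le m/A$ and $\sum E_l\lesssim s/A$.

*Case $d=1$.* Now $\kappa=\gamma$ and $\rho_{n,m}\gtrsim(1+l_*)2^{-\gamma l_*}/u$. For $l>l_*$, keep the preceding choice of $\pi_l$, so that (9) holds. For $l\le l_*$, take $\pi_l=(1+l_*)^{-1/2}$. Then
$$D_l\lesssim\frac{u\,2^{\gamma(l_*-l)}}{A\sqrt{1+l_*}},\qquad E_l\lesssim\frac u{A^2(1+l_*)}.$$
Again $\sum D_l\lesssim m/A$ and $\sum E_l\lesssim s/A$.

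*Case $\kappa=0$.* Here
$$\varepsilon^{-1}=2^{Jd}\le A^{-1}\min\{s/\Lambda^{5/2},\ m/\log^{3/2}(em)\}.$$
Put $L=1+(J-l_*)_+$. Because $4^{\gamma(J-l_*)}\lesssim m_*/m$ and $2^{Jd}\le m$, we have $L\lesssim\min\{\Lambda,\log(em)\}$. In particular, $\sqrt L/\varepsilon\lesssim u/A$. Take $\pi_l=L^{-1/2}2^{-(l_*-l)_+/2}$.

For $l<l_*$, the bounds (8) hold with $\eta=1/2$, and they sum as before. For $l_*\le l\le J$, we have $D_l=\sqrt L/\varepsilon$ and $E_l\lesssim\Lambda D_l$. These levels contribute at most $L^{3/2}/\varepsilon\lesssim m/A$ to $\sum D_l$, and at most $C\Lambda L^{3/2}/\varepsilon\lesssim s/A$ to $\sum E_l$.

Fixing $A$ large enough completes the proof. $\square$

### A.3 Upper Bounds in Theorems 1 and 2

Fix $t$ and $q$. Write $e_t=\mathbb P(T=t\mid F)$ and $\mu=\mu_t(q\mid F)$. By ignorability and the conditional independence of the readings, the means of $\hat a_g,\hat b_{gt},\hat c_{gt}(q)$ are
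$$a_g=\mathbb E K_g(F),\qquad b_g=\mathbb E[K_g(F)e_t],\qquad c_g=\mathbb E[K_g(F)e_t\mu].$$

Draw a stratum $G$ with probabilities $K_g(F)$. Let $F'$ be a conditionally independent copy of $F$ given $G$. Omitting strata of probability zero, we have
$$\sum_ga_g\frac{c_g}{b_g}-\mathbb E\mu=\mathbb E\,\frac{\operatorname{Cov}(e_t,\mu\mid G)}{\mathbb E[e_t\mid G]}.\tag{10}$$
A covariance is half the expected product of the differences between two independent copies. Hence (10) has absolute value at most $2\,\mathbb EW_2(F,F')^{\alpha+\beta}$. Lemma 1, the triangle inequality through $F_G$, and Jensen's inequality bound this by $C\rho_{n,m}^{\alpha+\beta}$.

For the sampling error, consider separately whether $\hat b_{gt}\ge b_g/2$. In either case,
$$b_g|\hat\mu_{gt}(q)-c_g/b_g|\le2|\hat b_{gt}-b_g|+2|\hat c_{gt}(q)-c_g|.$$
Also, $a_g\le4b_g$ and $\|\tilde a-a\|_1\le2\|\hat a-a\|_1$. By Lemma 1, the expected sampling error is at most
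$$C|\mathcal G|\max_g(\mathbb E\omega_g^2)^{1/2}n^{-1/2}\lesssim n^{-1/4}\lesssim\rho_{n,m}^{\alpha+\beta}.$$
Summing over $t$ and integrating over $q$ proves the upper bound in Theorem 1.

For Theorem 2, take $\hat\Pi=\sum_g\tilde a_g\delta_{F_g}$. The pair $(F,F_G)$ couples $\Pi$ with $\sum_ga_g\delta_{F_g}$ at cost $O(\rho_{n,m})$. Replacing $a$ by $\tilde a$ adds $O(n^{-1/4})$ in expectation. $\square$

## B Lower Bound Proofs

### B.1 Proof of Lemma 2

**A pair of codes.** For each $k\ge1$, there are laws $\nu_0^k,\nu_1^k$ on $\{0,1\}^k$ with two properties. Their supports are at Hamming distance at least $\delta k$, and their marginals agree on every set of fewer than $\delta k$ coordinates.

For $k<40$, two distinct point masses suffice. For $k\ge40$, choose a uniformly random invertible matrix $U$ over $\mathbb F_2$. Let $\nu_\sigma^k$ be the law of $U(\sigma,\xi,0)$, where $\xi$ is uniform on $\mathbb F_2^{\lfloor k/2\rfloor}$.

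Differences between the two supports have the form $U(1,\xi,0)$. Their Fourier coefficients differ only at vectors of the form $U^{-\top}(1,0,\xi')$. Together these are at most $2\cdot2^{k/2}$ vectors, each uniformly distributed on the nonzero vectors. At most $2^{0.47k}$ vectors have weight below $k/10$. Since $2\cdot2^{0.97k}<2^k-1$, some $U$ makes all of these weights at least $k/10$. This gives both properties.

**The populations.** Put $N_l=\lceil D/k_l\rceil$, so that $D\le k_lN_l\lesssim D$. To sample from $\Pi_\sigma$:

1. Draw $(\sigma_l)_{l\in\mathcal L}$ from $\nu_\sigma^L$.
2. Independently across levels, draw $(\sigma_{lj})_j$ from $\nu_{\sigma_l}^{k_l}$.
3. Independently across coordinates, draw $X_{lj}$ from $\mathrm{Bin}(N_l,1/2)$ conditioned to have parity $\sigma_{lj}$.

Return the distribution with density $1+\phi$, where
$$\phi=\sum_{l\in\mathcal L}\sum_j\frac{v_lX_{lj}}{N_l\sqrt{k_l}}\,\psi_{lj}.$$
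By (1), it belongs to $\mathcal X$ when $c_0$ is small. Also, $\|\phi\|_2\le v$.

Take one point from each support. At $\delta L$ or more levels, their arrays $X$ differ in at least $\delta k_l$ coordinates. Each such level contributes at least $\delta4^{-l}v_l^2/N_l^2$ to the squared norm in (2). This proves (4).

**Matching moments.** For $r<N$, we have $\sum_x(-1)^x\binom Nxx^r=0$. Thus the $r$th moment of $X_{lj}$ can depend on $\sigma_{lj}$ only when $r\ge N_l$.

Given a monomial in the $X_{lj}$, call level $l$ heavy if at least $\delta k_l$ of its exponents are $N_l$ or more. A level that is not heavy contributes a factor whose conditional expectation does not depend on $\sigma_l$. A heavy level has total degree at least $\delta D$. A monomial of degree less than $\delta^2LD$ therefore has fewer than $\delta L$ heavy levels, so its expectation is the same under $\Pi_0$ and $\Pi_1$.

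The density of $Q_0-Q_1$ is
$$\sum_{I\subseteq\{1,\dots,m\}}\int\prod_{i\in I}\phi(z_i)\,d(\Pi_0-\Pi_1).$$
Since $\int\phi=0$, these terms are orthogonal in $L^2([0,1]^{dm})$. They vanish for $|I|<\delta^2LD$, and otherwise have norm at most $2v^{|I|}$. Now (5) follows from $\|\cdot\|_1\le\|\cdot\|_2$ and $\binom mr\le(em/r)^r$. $\square$

### B.2 From Separated Populations to Treatment Effects

Suppose that $\Pi$ is finitely supported, and that $h$ assigns a sign $\pm1$ to each support point. Suppose also that points of opposite sign are at distance at least $\varepsilon$. We may assume $\varepsilon\le1$, since $\mathcal X$ is bounded.

Define two models, labeled $+$ and $-$, with outcomes $Y_t(q)=(B_t+q)/2$. Given $F$, let $T,B_0,B_1$ be independent Bernoulli variables with respective means
$$e=\frac12+\frac{\varepsilon^\beta h}8,\qquad\frac12,\qquad\frac12\pm\frac{\varepsilon^\alpha h}{8e}.\tag{11}$$
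Both models satisfy Assumption 1. Writing $\bar h=\int h\,d\Pi$, their ATEs are
$$\tau_\pm(q)=\pm\frac{\varepsilon^\alpha}{16}\cdot\frac{\bar h/2-\varepsilon^\beta/8}{1/4-\varepsilon^{2\beta}/64}.\tag{12}$$
These differ by order $\varepsilon^{\alpha+\beta}$ whenever $|\bar h|\le\varepsilon^\beta/8$. On the other hand,
$$\mathbb P_\pm(T=1,B_1=1\mid F)=e/2\pm\varepsilon^\alpha h/8,\tag{13}$$
and the signs are reversed for $B_1=0$. The control arm is the same in both models.

Apply this with $\Pi=(\Pi_0+\Pi_1)/2$ from Lemma 2, taking $h=(-1)^\sigma$ on the support of $\Pi_\sigma$. Then $\bar h=0$. By (13), the observed laws for one patient are within total variation $\|Q_0-Q_1\|_1$.

If $\|Q_0-Q_1\|_1\le3/n^2$ and $n$ is large, Le Cam's two-point bound gives $\mathcal R_{n,m}\gtrsim\varepsilon^{\alpha+\beta}$. It also gives a lower bound of order $\varepsilon$ in Theorem 2, since $\mathcal W(\Pi_0,\Pi_1)\ge\varepsilon$.

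### B.3 Lower Bounds in Theorems 1 and 2

We obtain each term of $\rho_{n,m}$ separately. We may take $n$ large. Indeed, the risks are nonincreasing in $n$, the first step below is uniform in $m$, and $\rho_{n,m}\lesssim1$.

**The term $s^{-(\gamma+1)/d}$.** This bound holds even if $F$ is observed. Choose a level with $40s\le k_l\lesssim s$. The Varshamov–Gilbert bound provides at least $n^3$ vectors $x\in\{0,1\}^{k_l}$ at mutual Hamming distance at least $k_l/8$. The densities
$$1+c_02^{-\gamma l}k_l^{-1/2}\sum\nolimits_jx_j\psi_{lj}$$
lie in $\mathcal X$ and are separated by some $\varepsilon\asymp s^{-(\gamma+1)/d}$.

Let $\Pi$ be uniform on these points, give them independent random signs, and use (11). With probability $1-O(1/n)$, no two patients have the same $F$. On that event, (13) shows that the two sign-averaged experiments coincide. Also, $\bar h=O_{\mathbb P}(n^{-3/2})$. By (12), the two ATEs therefore concentrate on sets separated by order $\varepsilon^{\alpha+\beta}$. Any estimator makes an error of that order with probability bounded away from zero in one of the two experiments.

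For Theorem 2, compare $\Pi$ with the uniform law on a random subset containing half of its support, rounded down. These laws are at $\mathcal W$-distance at least $\varepsilon/2$. By symmetry, their samples have the same distribution given that no point repeats.

For the remaining terms we use Lemma 2. Let $C_1=8/\delta^2$, and let $c_1,c_2$ be sufficiently small constants, chosen in that order.

**The terms involving only $m$.** Take $D=C_1m/L$ and $v_l=c_02^{-\gamma l}$. The sum in (5) is empty, so $Q_0=Q_1$. The separation (4) is of order $\sqrt L\min_l2^{-\kappa l}/D$.

- If $\kappa>0$, use level $0$ alone. The separation is of order $1/m$.
- If $\kappa<0$, use only the highest level with $2^{ld}\le D$. It is of order $m^{-(\gamma+1)/d}$.
- If $\kappa=0$, use the first $L=\max\{1,\lfloor c_1\log m\rfloor\}$ levels. It is of order $\log^{3/2}(em)/m$.

**The mixed terms.** Put $x=\delta^2LD/(emv^2)$. If $x\ge2$, then (5) gives
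$$\|Q_0-Q_1\|_1^2\le8x^{-\lceil\delta^2LD\rceil}.\tag{14}$$
It thus suffices to arrange that $x\ge2$ and $\delta^2LD\log x\ge4s$.

*Case $\kappa>0$, $d\ge2$.* The mixed term is dominated by the others unless $s\le m\le m_*$. In that range, use level $l_*$ alone, with $D=C_1s$ and $v_{l_*}=c_22^{-\gamma l_*}$. This is allowed because $2^{l_*d}\le(m/s)^{d/(2\gamma)}\le s$. We have $mv^2\lesssim c_2^2s$, so $x\ge e$, while $\delta^2LD=8s$. The separation is of order
$$2^{-\kappa l_*}/s\asymp(m/s)^{(d-1)/(2\gamma)}/\sqrt{ms}.$$

*Case $d=1$.* The mixed term is dominated by the others unless $s\le m\le s^{2\gamma+2}$. In that range $l_*\lesssim\log s$. Use the first $L=\max\{1,\lfloor c_1l_*\rfloor\}$ levels, with
$$D=C_1s/L,\qquad v_l=c_2\sqrt{s/(mL)}.$$
Then $2^{L-1}\le D$ and $v_l\le c_22^{-\gamma l_*}$, so Lemma 2 applies. Again $x\ge e$ and $\delta^2LD=8s$. The separation is of order
$$L/\sqrt{ms}\asymp\log(e+m/s)/\sqrt{ms}.$$

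*Case $\kappa\le0$.* If $m>m_*$, then $\Lambda\asymp1$ and the first step suffices. Otherwise $e^\Lambda\asymp m_*/m$ and $\Lambda\lesssim\log s$. Take $L=1$ if $\kappa<0$, and $L=\max\{1,\lfloor c_1\Lambda\rfloor\}$ if $\kappa=0$. Put
$$D=\frac{C_1s}{\Lambda L},\qquad v_l=c_22^{-\gamma l},$$
and use the $L$ highest levels with $2^{ld}\le D$. There are enough such levels when $c_1$ is small.

Now $v^2\lesssim c_2^24^{\gamma L}D^{-2\gamma/d}$, so
$$x\gtrsim c_2^{-2}\,4^{-\gamma L}\Lambda^{-2-4\gamma/d}e^\Lambda.$$
For small $c_1,c_2$, this gives $x\ge2e^{\Lambda/2}$. Since $\delta^2LD=8s/\Lambda$, the required conditions hold. The separation is of order $D^{-(\gamma+1)/d}\asymp(\Lambda/s)^{(\gamma+1)/d}$ when $\kappa<0$, and $\sqrt L/D\asymp\Lambda^{5/2}/s$ when $\kappa=0$.

Together with Section B.2, these bounds prove Theorems 1 and 2. $\square$

### B.4 Proofs of Corollary 1 and Proposition 1

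If two models have the same observed law, their ATEs are within $2\mathcal R_{n,m}$ in $L^1$ for every $n$. Letting $n\to\infty$ gives the upper bound in Corollary 1. The constructions above with $Q_0=Q_1$ give identical observed laws and attain the lower bound.

For Proposition 1, apply Lemma 2 at a single level $l$, with
$$D=2^{ld},\qquad v_l=c_2\min\{2^{-\gamma l},\sqrt{D/m}\}.$$
For small $c_2$ we have $x\ge8$, so (14) gives $\|Q_0-Q_1\|_1\le1$. The separation is of order $2^{-l}v_l$. Taking $l=0$ or $2^l\asymp m^{1/(2\gamma+d)}$, whichever gives more, yields
$$\varepsilon\asymp m^{-\min\{1/2,\ (\gamma+1)/(2\gamma+d)\}}.$$

Use the $+$ model of Section B.2. The control arm has no bias. In the treated arm, identity (10) holds with $Z$ in place of $G$. Both $e$ and $\mu_1(q\mid F)$ are increasing affine functions of $h$, with slopes of order $\varepsilon^\beta$ and $\varepsilon^\alpha$. Therefore, for every $q$,
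$$\tau_Z(q)-\tau(q)\gtrsim\varepsilon^{\alpha+\beta}\,\mathbb E\operatorname{Var}(h\mid Z).$$
Writing $q_0,q_1$ for the densities of $Q_0,Q_1$,
$$\mathbb E\operatorname{Var}(h\mid Z)=\int\frac{2q_0q_1}{q_0+q_1}\ge\int\min(q_0,q_1)\ge\frac12.$$
This proves the proposition. $\square$
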